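# A sparsity threshold for high dimensional time varying autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Autoregressions with many lags are a main motivation for sparse varying coefficient models. We determine how far oracle rates for these models extend to this example. We consider a Gaussian time varying autoregression with sample size $n$ and at most $s$ active lags among $p\le n$ candidates. The coefficient functions have bounded derivatives of an integer order $\beta\ge1$. At each time point, the autoregressive polynomial is bounded and bounded away from zero on the closed unit disc. We show that the critical sparsity is of order $s_*=(n/p+\log n)^\beta$. If $s$ is at most a small multiple of $s_*$, the minimax integrated squared error has the oracle order $sn^{-2\beta/(2\beta+1)}$. If $s$ is at least a large multiple of $s_*$, it is bounded away from zero, and no uniformly consistent test can decide whether the first coefficient is zero or varying. The counterexample explodes, although all its frozen models are close to white noise. The upper bounds are attained by the kernel group LASSO, with a one-step correction when the lags are long.

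**MSC 2020 subject classifications:** Primary 62M10, 62C20; secondary 62G08.

**Keywords and phrases:** Time varying autoregression, local stationarity, sparse estimation, kernel method, group LASSO, minimax lower bound, structural identification.

## 1. Introduction

In a time varying coefficient model, the regression parameters are smooth functions of rescaled time. Lee and Mammen [12] developed penalized local linear smoothing for such models when there are many covariates and few of them are active. They obtained oracle rates up to logarithmic factors, for instance when the number of active covariates is any power of $\log p$. They also showed how to classify the coefficients as zero, constant or varying. Their central time series example is the time varying autoregression, and their simulations use up to 100 lags with 200 observations.

The theory in [12] assumes moment and mixing conditions on the covariates. In an autoregression, the law of the covariates is determined by the unknown coefficients, so such conditions have to be derived. The mixing condition (A6) of [12] fails when the number $p$ of lags diverges, because two lag vectors less than $p$ steps apart share a coordinate. For a fixed order, the usual assumption concerns the *frozen* models, which are the stationary autoregressions obtained by holding rescaled time fixed. If these are uniformly stable, then so is the time varying recursion for large $n$; see Dahlhaus [4], Künsch [10] and Moulines et al. [13]. We ask for which $p$ and $s$ an assumption on the frozen models still permits estimation at the oracle rate.

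Earlier work for growing order gives sufficient conditions. Nardi and Rinaldo [14] and Basu and Michailidis [1] studied the LASSO for stationary autoregressions. Ding and Zhou [7] approximated nonstationary series by autoregressions of slowly growing order, assuming that the covariances of the observed series decay. Closest to our setting is the recent paper of Bodelet et al. [2], who treat sparse time varying autoregressions with Lipschitz coefficients. Their stationary approximation assumes that the absolute coefficients sum to less than one and that the frozen impulse responses decay at a fixed geometric rate. It also needs $p^{1+1/\rho}s=o(n)$, where $\rho$ is a number of moments and $s$ is a local sparsity. They cover exogenous regressors, non-Gaussian errors and inference, which we do not. Minimax lower bounds are known for a fixed order [13] and for sparse models with independent observations (Klopp and Pensky [8]). We know of no earlier result that locates the limit of consistent estimation for a growing number of lags.

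Our first contribution is a lower bound. Suppose that the errors are Gaussian, that the coefficients have $\beta$ bounded derivatives, and that the frozen models are stable with spectral densities within a fixed factor of that of white noise. This factor may be arbitrarily close to one. We show that uniformly consistent estimation is impossible once $s$ exceeds a constant multiple of $(n/p+\log n)^\beta$. For twice differentiable coefficients and $p$ of order $n$, a multiple of $\log^2n$ active lags is therefore already too many.

The construction has two steps. We first use Rudin–Shapiro signs [15] to obtain coefficients that nearly cancel in every frozen model but add up along the actual path, so that the process explodes. Explosion alone is not an obstacle: with constant coefficients and a fixed order, least squares remains consistent (Lai and Wei [11]). In the second step we add tiny smooth perturbations to the coefficients. The large observations amplify them until they hide the short-range dynamics completely.

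Our second contribution is to show that this bound is sharp up to a constant factor in $s$. Below the threshold, the minimax risk has the oracle order, without logarithmic loss and without a mixing condition. The proof rests on our third contribution, a pair of matching bounds for the growth that stable frozen models allow. The upper bound adapts the frozen-time method of control theory (Desoer [6], Zames and Wang [17]), where it is classical that fast variation can destroy stability. What is new here is the sharp dependence on $n$, $p$ and $s$.

Section 2 describes the model and two estimators. Section 3 states the results and Section 4 concludes. The proofs are in the Appendix.

## 2. Model and methodology

Let $1\le s\le p\le n$ and

$$
Y_i=\sum_{j=1}^p m_j(i/n)Y_{i-j}+\epsilon_i,\qquad i\le n, \tag{2.1}
$$

with independent standard normal errors $\epsilon_i$. We put $m_j(z)=m_j(0)$ for $z<0$, and $(Y_i)_{i\le0}$ is the causal stationary solution. Write $\theta_0\equiv1$ and $\theta_j=-m_j$. The frozen polynomial at time $z$ is

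$$
\Theta_z(w)=\sum_{j=0}^p\theta_j(z)w^j .
$$

Fix an integer $\beta\ge1$ and constants $L>0$ and $0<\kappa<1$. The class $\mathcal M(p,s)$ consists of all $\mathbf m=(m_1,\dots,m_p)$ with the following properties.

- **(B1)** At most $s$ of the functions $m_j$ are not identically zero.
- **(B2)** Each $m_j$ is in $C^\beta[0,1]$, and $\|m_j^{(\beta)}\|_\infty\le L$.
- **(B3)** $\kappa\le|\Theta_z(w)|\le1/\kappa$ for all $z\in[0,1]$ and all complex $|w|\le1$.

Condition (B3) says that each frozen model is causal, with spectral density between $\kappa^2/(2\pi)$ and $\kappa^{-2}/(2\pi)$.

We write $\|\cdot\|$ for the $L_2[0,1]$ norm of a function and for the operator norm of a matrix, and we put $\|\mathbf m\|^2=\sum_j\|m_j\|^2$. The minimax risk is

$$
R_n(p,s)=\inf_{\hat{\mathbf m}}\sup_{\mathbf m\in\mathcal M(p,s)}E_{\mathbf m}\|\hat{\mathbf m}-\mathbf m\|^2 .
$$

The infimum runs over estimators based on $Y_{1-2p},\dots,Y_n$. Our lower bounds hold even if the entire past is observed.

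Let $T$ be the lower triangular operator on $\ell_2(\{i\in\mathbb Z:i\le n\})$ with entries $T_{i,i-j}=\theta_j(i/n)$, $0\le j\le p$. Then (2.1) reads $TY=\epsilon$. The operator is invertible (see Appendix A.1), and we define $D(\mathbf m)=\max\{\|T\|,\|T^{-1}\|\}$. If $D(\mathbf m)\le D$, then every finitely supported vector $v$ satisfies

$$
D^{-2}|v|_2^2\le\operatorname{Var}\Big(\sum_iv_iY_i\Big)\le D^2|v|_2^2 . \tag{2.2}
$$

Let $K$ be a symmetric Lipschitz probability density on $\mathbb R$ that vanishes outside $[-1,1]$. Put

$$
h=n^{-1/(2\beta+1)},\qquad N=nh=h^{-2\beta},\qquad u_i=u_i(z)=(i/n-z)/h .
$$

The kernel group LASSO $\tilde f$ minimizes

$$
\frac1N\int_0^1\sum_{i=1}^n\Big[Y_i-\sum_{j=1}^p\sum_{\nu=0}^{\beta-1}f_{j\nu}(z)u_i^\nu Y_{i-j}\Big]^2K(u_i)\,dz+\lambda\Pi(f) \tag{2.3}
$$

over $f_{j\nu}\in L_2[0,1]$, where $\Pi(f)=\sum_j(\sum_\nu\|f_{j\nu}\|^2)^{1/2}$. We set $\tilde m_j=\tilde f_{j0}$. For $\beta=2$ this is the estimator (2.2) of [12].

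For long lags we correct this estimator, in the spirit of the debiasing method of Zhang and Zhang [18]. Given $\mu\in\mathcal M(p,s)$, put $\theta_0^\mu\equiv1$, $\theta_l^\mu=-\mu_l$ and

$$
\epsilon_i(\mu)=\sum_{l=0}^p\theta^\mu_l(i/n)Y_{i-l},\qquad
Z_{ij}(\mu)=\sum_{l=0}^{j-1}\theta_l^\mu\Big(\frac{i-j+l}n\Big)\epsilon_{i-j+l}(\mu). \tag{2.4}
$$

The corrected estimator $\hat{\mathbf m}$ is defined in three steps.

1. Choose $\mu\in\mathcal M(p,s)$ measurably so that $\|\mu-\tilde{\mathbf m}\|$ is within $1/n$ of its infimum.
2. Divide $[0,1]$ into $M=\lceil1/h\rceil$ equal intervals. On each interval, fit a polynomial of degree less than $\beta$ by least squares to the points $(i/n,\ \mu_j(i/n)+Z_{ij}(\mu)\epsilon_i(\mu))$. Call the resulting function $\bar m_j$.
3. Keep the $s$ functions $\bar m_j$ of largest norm and set the others to zero.

This estimator uses $s$, $L$ and $\kappa$. It serves to determine the minimax rate, and we make no claim about its computational cost.

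## 3. Theoretical properties

All constants depend only on $\beta,L,\kappa$ and $K$, and the positive constants $c,C$ may change from line to line. All statements hold for sufficiently large $n$, uniformly in $1\le s\le p\le n$. We write

$$
s_*=(n/p+\log n)^\beta,\qquad \bar s=\min\{s,n^{\beta/(\beta+1)}\}.
$$

### 3.1. The sparsity threshold

**Theorem 3.1.** *There are constants $c_0,C_0>0$ with the following properties.*

*(i) If $s\le c_0s_*$, then $c\,sn^{-2\beta/(2\beta+1)}\le R_n(p,s)\le C\,sn^{-2\beta/(2\beta+1)}$.*

*(ii) If $s\ge C_0s_*$, then $c\le R_n(p,s)\le C$.*

In case (i) we have $s\le n^{\beta/(\beta+1)}$, so the risk decays polynomially. Thus multiplying $s$ by a constant can take the risk from polynomially small to order one.

For $\beta=2$ and $p$ of order $n$, the oracle rate holds for $s$ of order $(\log p)^\gamma$ with $\gamma<2$. No estimator is uniformly consistent if $\gamma>2$. Without sparsity, that is, for $s=p$, the largest estimable order is of size $n^{2/3}$. This is well below the local sample size $n^{4/5}$.

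### 3.2. Stability and instability

**Theorem 3.2.** *There are constants $0<c_1\le1\le C_1$ with the following properties.*

*(i) If $ps^{1/\beta}\le c_1n$, then $D(\mathbf m)\le C$ for all $\mathbf m\in\mathcal M(p,s)$.*

*(ii) For all $p$ and $s$, $D(\mathbf m)\le\exp(C\bar s^{1/\beta})$ for all $\mathbf m\in\mathcal M(p,s)$.*

*(iii) If $ps^{1/\beta}\ge C_1n$, then $\max_{i\le n}\operatorname{Var}(Y_i)\ge\exp(c\bar s^{1/\beta})$ for some $\mathbf m\in\mathcal M(p,s)$.*

By (2.2), parts (ii) and (iii) match up to the constant in the exponent. The theorem explains the two terms in $s_*$. Growth becomes possible when $s^{1/\beta}$ passes the order $n/p$. It can then reach a high power of $n$ when $s^{1/\beta}$ also passes the order $\log n$.

### 3.3. Impossibility of consistent identification

Let $\Psi$ be the set of $\psi\in C^\beta[0,1]$ with $\|\psi\|_\infty\le(1-\kappa)/2$ and $\|\psi^{(\beta)}\|_\infty\le L$.

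**Theorem 3.3.** *Suppose that $ps^{1/\beta}\ge C_1n$, and put $z_n=C_2\bar s^{-1/\beta}\log n$ for a sufficiently large constant $C_2$. Let $\psi_0,\psi_1\in\Psi$ agree on $[0,z_n]\cap[0,1]$. Then every test $\varphi$ based on $(Y_i)_{i\le n}$ satisfies*

$$
\sup_{\mathbf m\in\mathcal M(p,s):\,m_1=\psi_0}E_{\mathbf m}\varphi+\sup_{\mathbf m\in\mathcal M(p,s):\,m_1=\psi_1}E_{\mathbf m}(1-\varphi)\ge1-\frac4n .
$$

For $s\ge C_0s_*$ with $C_0$ large, we have $z_n\le1/2$. We may then let $\psi_0$ be zero or a small constant, and obtain $\psi_1$ by adding a fixed bump on $[1/2,1]$. Hence neither a zero nor a constant first coefficient can be told apart from a varying one, even at a fixed separation. The separation is imposed on $m_1$ only.

**Remark 3.1.** For $\beta=2$, our examples satisfy the smoothness condition (A3) of [12]. Their frozen covariance matrices satisfy the compatibility condition (A4′) and the Lipschitz condition (A5) of that paper with fixed constants; see the end of Appendix A.2. This does not contradict [12], whose conditions concern the actual covariates. It shows that beyond the threshold, such conditions on the frozen models are not enough for any method.

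### 3.4. Oracle rates below the threshold

**Theorem 3.4.** *Suppose that $s\le n^{\beta/(\beta+1)}$ and $1\le D\le h^{-1/100}$. Take $\lambda=\Lambda DN^{-1/2}$ for a sufficiently large constant $\Lambda$. Then, for every $\mathbf m\in\mathcal M(p,s)$ with $D(\mathbf m)\le D$,*

$$
E\min\{1,\|\tilde{\mathbf m}-\mathbf m\|^2\}\le CD^6s/N .
$$

*Moreover, $\|\tilde{\mathbf m}-\mathbf m\|^2\le CD^6(s/N)\log^2n$ with probability at least $1-C/n$.*

By Theorem 3.2(i), the kernel group LASSO therefore has the oracle rate throughout the range $ps^{1/\beta}\le c_1n$, with tuning parameters that do not depend on $s$. For longer lags the factor $D^6$ need not be bounded. The correction removes it.

**Theorem 3.5.** *There is a constant $0<c_2\le1$ such that the following holds for $s\le c_2\log^\beta n$. Compute $\hat{\mathbf m}$ from the estimator of Theorem 3.4 with $D=h^{-1/100}$. Then, for every $\mathbf m\in\mathcal M(p,s)$, with probability at least $1-C/n$,*

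$$
\max_{j\le p}\|\hat m_j-m_j\|^2\le C/N\qquad\text{and}\qquad\|\hat{\mathbf m}-\mathbf m\|^2\le Cs/N .
$$

## 4. Conclusion

For Gaussian time varying autoregressions satisfying (B1)–(B3), the oracle rate of sparse kernel smoothing can be attained up to a sparsity of order $(n/p+\log n)^\beta$. Beyond this order no method is uniformly consistent. A theory for larger models needs a further assumption that controls the actual process. One example is $\sum_j\|m_j\|_\infty\le\rho<1$, which bounds $D(\mathbf m)$ directly. We have not determined the risk between $c_0s_*$ and $C_0s_*$, and we have not treated non-Gaussian errors.

## Appendix

We use three standard facts.

**(F1)** If $r\ge1$, $\|f\|_\infty\le C$ and $\|f^{(\beta)}\|_\infty\le Cr^\beta$ on $[0,1]$, then $\|f^{(\nu)}\|_\infty\le C'r^\nu$ for $\nu\le\beta$. Indeed, on an interval of length $1/r$ the Taylor polynomial of degree $\beta-1$ is bounded, and hence so are its rescaled coefficients. Parseval's identity and (B3) give

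$$
\sum_{j=0}^p\theta_j(z)^2\le\kappa^{-2}. \tag{A.1}
$$

Consequently the coefficient functions are uniformly bounded and uniformly Lipschitz.

**(F2)** Consider $t$ independent centered random polynomials of degree at most $n$, each bounded by 2 on the unit circle. With probability at least $1-n^{-2}$, their sum is bounded there by $C\sqrt{t\log n}$. To see this, note that by Bernstein's inequality for derivatives, the supremum is at most twice the maximum over the $8n$-th roots of unity. Then apply Hoeffding's inequality.

**(F3)** For a standard normal vector $\zeta$ and a matrix $H$ with Frobenius norm $\|H\|_F$,

$$
P(|\zeta^\top H\zeta-\operatorname{tr}H|>x)\le2\exp\big(-c\min\{x^2/\|H\|_F^2,\ x/\|H\|\}\big).
$$

We also fix a smooth function $\phi:\mathbb R\to[0,1]$ with compact support in $(0,1)$ and with $\phi=1$ on $[1/4,3/4]$.

### A.1. Proof of Theorem 3.2(i) and (ii)

The following lemma builds an approximate inverse from frozen inverses. Off-diagonal decay is obtained by conjugation with exponential weights, as in Combes and Thomas [3].

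**Lemma A.1.** *Let $\ell\ge1$ be an integer, $R=e^{1/\ell}$ and $r\ge1$. Let $\vartheta_z(w)=\sum_{j=0}^p\gamma_j(z)w^j$ with $\gamma_j\in C^\beta[0,1]$. Suppose that, for all $z$,*

$$
\inf_{|w|\le1}|\vartheta_z(w)|\ge\kappa,\qquad\sup_{|w|\le R}|\vartheta_z(w)|\le e/\kappa,\qquad\sum_jR^j\|\gamma_j^{(\beta)}\|_\infty\le eLr^\beta .
$$

*Let $G$ be the lower triangular $n\times n$ matrix with $G_{i,i-j}=\gamma_j(i/n)$. There is a constant $c_1\in(0,1]$ such that $\delta=\ell r/n\le c_1$ implies $\|G^{-1}\|\le C$.*

*Proof.* For $f$ analytic near the closed unit disc, let $[f]$ be the lower triangular $n\times n$ Toeplitz matrix of its Taylor coefficients. Then $[f][g]=[fg]$ and $\|[f]\|\le\sup_{|w|\le1}|f(w)|$. With $E_\rho=\operatorname{diag}(\rho^i)$ we have $E_\rho[f]E_\rho^{-1}=[f(\rho\,\cdot)]$.

Divide $\{1,\dots,n\}$ into consecutive blocks $I_1,I_2,\dots$ of length $\ell$, the last one possibly shorter. For a matrix $H$, let $H_{kk'}$ be its block with rows in $I_k$ and columns in $I_{k'}$. For $1\le\rho\le R$,

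$$
\|H_{kk'}\|\le e\,\rho^{-\ell(k-k')}\|(E_\rho HE_\rho^{-1})_{kk'}\|. \tag{A.2}
$$

The function $y\mapsto\vartheta_z(e^{y/\ell})$ is bounded by $e/\kappa$ for $\operatorname{Re}y\le1$. By Cauchy's estimate, its derivative is bounded by $2e/\kappa$ for $\operatorname{Re}y\le1/2$. Thus $|\vartheta_z(w)|\ge\kappa/2$ for $|w|\le e^{a/\ell}$, where $a=\kappa^2/(4e)$. Now (A.2) gives

$$
\|[1/\vartheta_z]_{kk'}\|\le Ce^{-a(k-k')},\qquad k\ge k'. \tag{A.3}
$$

By (F1), $|\partial_z^\nu\vartheta_z(w)|\le Cr^\nu$ for $|w|\le R$ and $\nu\le\beta$. Taylor's formula gives

$$
G-[\vartheta_z]=\sum_{\nu=1}^{\beta-1}\frac1{\nu!}\operatorname{diag}\big((i/n-z)^\nu\big)[\partial_z^\nu\vartheta_z]+H, \tag{A.4}
$$

where $|H_{i,i-j}|\le|i/n-z|^\beta\|\gamma_j^{(\beta)}\|_\infty$. Conjugate (A.4) by $E_R$ and keep only the rows with $|i/n-z|\le d$. The result has norm at most $C\sum_{\nu=1}^\beta(dr)^\nu$. Here the remainder is bounded by summing the norms of its diagonals.

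Put $z_k=n^{-1}\max I_k$. We apply this bound with $z=z_{k'}$ and $d=(k-k'+1)\ell/n$, and then use (A.2). For $k'\le k''\le k$ and $\delta\le1$, we get

$$
\|(G-[\vartheta_{z_{k'}}])_{kk''}\|\le C\delta(k-k'+1)^\beta e^{-(k-k'')}. \tag{A.5}
$$

Define $Q$ by $Q_{kk'}=[1/\vartheta_{z_{k'}}]_{kk'}$. Summing (A.3) over the block diagonals gives $\|Q\|\le C$. Furthermore,

$$
(GQ-I)_{kk'}=\sum_{k''=k'}^k(G-[\vartheta_{z_{k'}}])_{kk''}[1/\vartheta_{z_{k'}}]_{k''k'} .
$$

By (A.3) and (A.5), this block has norm at most $C\delta(k-k'+1)^{\beta+1}e^{-a(k-k')}$. Hence $\|GQ-I\|\le C\delta\le1/2$ for small $c_1$, and $\|G^{-1}\|\le2\|Q\|$. □

Split the indices of $T$ into $i\le0$ and $1\le i\le n$. Then $T$ is block lower triangular. Its first diagonal block $T_-$ is the causal filter $\Theta_0$, so $\|T_-\|$ and $\|T_-^{-1}\|$ are at most $1/\kappa$. Its second diagonal block $T_+$ is a finite triangular matrix with unit diagonal. Hence $T$ is invertible and

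$$
\|T^{-1}\|\le\kappa^{-1}+\|T_+^{-1}\|(1+\kappa^{-1}\|T\|). \tag{A.6}
$$

For (i), take $\vartheta_z=\Theta_z$, $\ell=p$ and $r=s^{1/\beta}$. The maximum principle for $w^p\Theta_z(1/w)$ gives $|\Theta_z(w)|\le|w|^p/\kappa$ for $|w|\ge1$. So Lemma A.1 applies and $\|T_+^{-1}\|\le C$.

To bound $\|T\|$, divide the rows $1,\dots,n$ into consecutive groups of length $p$. The expansion (A.4), applied to the full rows of one group, shows that they form an operator of norm at most $C$. Each column meets at most two groups. Thus $\|T\|\le C$, and (A.6) proves (i).

For (ii), take $r=\bar s^{1/\beta}$, $\ell=\lfloor c_1n/r\rfloor$ and $\vartheta_z(w)=\Theta_z(e^{-2/\ell}w)$. The first two conditions of the lemma follow from (B3). The third holds because

$$
\sum_jR^j\|\gamma_j^{(\beta)}\|_\infty\le L\sum_{j:\,m_j\not\equiv0}e^{-j/\ell}\le L\min\{s,\ell\}\le L\bar s .
$$

Here $G=E_\rho T_+E_\rho^{-1}$ with $\rho=e^{-2/\ell}$. Therefore $\|T_+^{-1}\|\le Ce^{2n/\ell}\le e^{Cr}$. Also $\|T\|\le1+s/\kappa\le e^{Cr}$, since $s\le r^{\beta+1}$. Now (A.6) proves (ii). □

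### A.2. Proofs of Theorem 3.2(iii) and Theorem 3.3

**Step 1: parameters.** Fix a power of two $J$ with $16\sqrt{2/J}\le(1-\kappa)/4$. The Rudin–Shapiro signs $\sigma_0,\dots,\sigma_{J-1}\in\{-1,1\}$ satisfy $|\sum_v\sigma_vw^v|\le\sqrt{2J}$ for $|w|=1$; see [15]. Put

$$
g(x)=\sum_{v=0}^{J-1}\sigma_v\phi(Jx-v).
$$

If $b$ is a positive multiple of $2J$, then for all real $x$ and all $|w|=1$,

$$
\Big|\sum_{l\in\mathbb Z}g(x+l/b)w^l\Big|\le b\sqrt{2/J},\qquad\sum_{l\in\mathbb Z}g(x+l/b)^2\ge b/2 . \tag{A.7}
$$

Indeed, the first sum is the product of $\sum_v\sigma_vw^{vb/J}$ and $\sum_l\phi(Jx+Jl/b)w^l$, and the latter has at most $b/J$ nonzero terms. The second bound holds because $|g|=1$ on $J$ disjoint closed intervals of length $1/(2J)$.

Let $r=\bar s^{1/\beta}$. From $ps^{1/\beta}\ge C_1n$ and $s\le p$ we get $p\ge(C_1n)^{\beta/(\beta+1)}$. In both cases of the definition of $\bar s$, it follows that $pr\ge\sqrt{C_1}\,n$. In particular $r\ge\sqrt{C_1}$.

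Let $b$ be the largest multiple of $2J$ not exceeding $\bar s/4$, and put

$$
q=\lceil C_3n/(rb)\rceil,\qquad n_1=bq .
$$

The constant $C_3\ge1$ is chosen in Step 2, and $C_1$ is then taken large. Since $rb\le n/4$, we obtain

$$
\bar s/8\le b\le s/4,\qquad q\ge4,\qquad C_3n/r\le n_1\le2C_3n/r\le p/2. \tag{A.8}
$$

**Step 2: the coefficient functions.** For $k\ge0$ let $B_k=\{kn_1+1,\dots,(k+1)n_1\}$ and $g_k(t)=g(t/n_1-k)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ with support in $(-1/2,1/2)$ and $\chi(0)=1$. Put $\eta=n^{-\beta-1}$. For $\xi\in[-1,1]^n$ and real $t$, define

$$
G_k(t)=g_k(t)+\eta\sum_{i\in B_k,\ i\le n}\xi_i\chi(t-i),\qquad
a_l(t)=\frac8b\sum_{k\ge1}G_k(t)\,g_{k-1}(t-lq),
$$

where $1\le l\le2b-1$. Given $\psi\in\Psi$, define $\mathbf m^{\psi,\xi}$ by

$$
m_1(z)=\psi(z),\qquad m_{lq}(z)=a_l(nz),\qquad m_{lq+1}(z)=-\psi(z)a_l(nz-1), \tag{A.9}
$$

and let all other coefficients be zero. By (A.8), these lags are distinct, they do not exceed $p$, and there are at most $s$ of them. This gives (B1).

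At each $t$, at most one $g_k(t)$ and at most one $\chi(t-i)$ are nonzero. Hence, for $\nu\le\beta$ and real $z$,

$$
\Big|\frac{d^\nu}{dz^\nu}a_l(nz)\Big|\le\frac Cb\Big(\frac n{n_1}\Big)^\nu\le8C\,C_3^{-\beta}, \tag{A.10}
$$

where $C$ does not depend on $C_3$. The derivatives of $\psi$ are bounded by (F1). Leibniz' rule therefore gives (B2) if $C_3$ is large.

Put $\alpha_t(w)=\sum_la_l(t)w^{lq}$. If $g_k(t)\ne0$, then all integers $l$ with $g_{k-1}(t-lq)\ne0$ lie in $\{1,\dots,2b-1\}$. So (A.7) and the maximum principle give $|\alpha_t(w)|\le8\sqrt{2/J}+16\eta$ for $|w|\le1$. Since

$$
\Theta_z(w)=1-\psi(z)w-\alpha_{nz}(w)+\psi(z)w\,\alpha_{nz-1}(w),
$$

we get $|\Theta_z(w)-1|\le1-\kappa$, which implies (B3). Thus $\mathbf m^{\psi,\xi}\in\mathcal M(p,s)$ for all $\psi$ and $\xi$.

**Step 3: growth.** Put $U_i=Y_i-\sum_la_l(i)Y_{i-lq}$. By (A.9), equation (2.1) becomes

$$
U_i=\psi(i/n)U_{i-1}+\epsilon_i ,
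$$

and $U_i=Y_i$ for $i\le n_1$. The process $U$ does not depend on $\xi$. Since $|\psi|\le1/2$, its covariance operator lies between $I/4$ and $4I$.

For a residue class $\rho$ modulo $q$ and a block $B_k\subset\{1,\dots,n\}$, let

$$
W_{k,\rho}=\frac8b\sum_{u\in B_k,\ u\equiv\rho}g_k(u)Y_u .
$$

For $i\le n$ with $i\in B_k$, $k\ge1$ and $i\equiv\rho$, the definition of $a_l$ gives

$$
Y_i=\big(g_k(i)+\eta\xi_i\big)W_{k-1,\rho}+U_i . \tag{A.11}
$$

Consequently

$$
W_{k,\rho}=H_{k,\rho}W_{k-1,\rho}+\frac8b\sum_{u\in B_k,\ u\equiv\rho}g_k(u)U_u,
$$

where, by (A.7),

$$
H_{k,\rho}=\frac8b\sum_{u\in B_k,\ u\equiv\rho}g_k(u)\big(g_k(u)+\eta\xi_u\big)\ge4-8\eta\ge3 .
$$

For fixed $\xi$, the variable $W_{k,\rho}$ is thus a linear combination of the $U_u$. The squares of the coefficients with $u\in B_0$ already sum to at least $32\cdot9^k/b$. So $W_{k,\rho}$ is centered Gaussian with

$$
\operatorname{Var}(W_{k,\rho})\ge8\cdot9^k/b\ge9^k/n. \tag{A.12}
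$$

On the other hand, $\operatorname{Var}(W_{k,\rho})\le64\max_i\operatorname{Var}(Y_i)$. Take $k=\lfloor n/n_1\rfloor-1\ge r/(2C_3)-2$. Since $b\le r^\beta$ and $r\ge\sqrt{C_1}$, Theorem 3.2(iii) follows for large $C_1$.

**Step 4: the process $U$ is hidden.** Let the $\xi_i$ be independent and uniform on $[-1,1]$, independent of the errors. Write $P_\psi$ for the resulting mixture law of $(Y_i)_{i\le n}$. Put $k_0=\lceil(\beta+6)\log n\rceil$ and $n_2=(k_0+1)n_1$. By (A.8), $n_2/n\le z_n$ for large $C_2$. We may assume $n_2<n$, since otherwise $\psi_0=\psi_1$.

Define a reference law $P_\psi^\circ$ by the same recursion (A.11), but with the term $U_i$ omitted for $i>n_2$. This law depends on $\psi$ only through its values on $[0,n_2/n]$. Hence $P^\circ_{\psi_0}=P^\circ_{\psi_1}$.

For $i>n_2$, write $W(i)$ for the variable $W_{k-1,\rho}$ in (A.11). It is a fixed linear function of earlier observations. Condition on the whole process $U$ and on $(Y_u)_{u<i}$. Under both recursions, $Y_i$ is then uniform on an interval of length $2\eta|W(i)|$, and the two intervals differ by the shift $U_i$. Couple the two recursions maximally at each step until they first differ. This gives

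$$
\begin{aligned}
d_{TV}(P_\psi,P_\psi^\circ)&\le\sum_{i=n_2+1}^nE\min\Big\{1,\frac{|U_i|}{2\eta|W(i)|}\Big\}\\
&\le\sum_{i=n_2+1}^n\Big\{P\big(|W(i)|<n^{\beta+3}\big)+\frac{E|U_i|}{2n^2}\Big\},
\end{aligned}
$$

where the expectations refer to the original recursion.

By (A.12), applied conditionally on $\xi$, each probability is at most $n^{\beta+7/2}3^{-k_0}\le n^{-2}$. Also $E|U_i|\le2$. Thus $d_{TV}(P_\psi,P_\psi^\circ)\le2/n$, and so $d_{TV}(P_{\psi_0},P_{\psi_1})\le4/n$. Each supremum in Theorem 3.3 is at least the corresponding average over $\xi$. This proves the theorem. □

We finally verify Remark 3.1. The frozen covariance matrix has entries

$$
\Sigma_{jk}(z)=\frac1{2\pi}\int_0^{2\pi}\cos((j-k)\omega)\,|\Theta_z(e^{\mathrm i\omega})|^{-2}d\omega .
$$

Its eigenvalues lie in $[\kappa^2,\kappa^{-2}]$, which gives (A4′). By Parseval's identity, $|\Sigma'_{jk}(z)|\le2\kappa^{-3}(\sum_lm_l'(z)^2)^{1/2}$. For $\beta=2$, (A.10) bounds the sum by $C+Cb^{-1}(n/n_1)^2\le C$. This gives (A5).

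### A.3. Proof of Theorem 3.4

We need two lemmas. The first is an instance of the method of mixtures; see de la Peña et al. [5].

**Lemma A.2.** *Let $I_k$ be finitely many disjoint subsets of $\{1,\dots,n\}$. Let $H_i$ be measurable with respect to $\sigma(\epsilon_u:u<i)$, and put $\zeta_k=\sum_{i\in I_k}H_i\epsilon_i$. Suppose that $\sum_{i\in I_k}H_i^2\le V_k$ for all $k$ on an event $\mathcal E$, where the $V_k>0$ are nonrandom. With $V=\max_kV_k$,*

$$
E\Big[1_{\mathcal E}\exp\Big(\sum_k\zeta_k^2/(4V)\Big)\Big]\le\exp\Big(\sum_kV_k/(2V)\Big).
$$

*Proof.* The exponential martingale gives $E[1_{\mathcal E}\exp\{\sum_k(t_k\zeta_k-t_k^2V_k/2)\}]\le1$ for all real $t_k$. Integrating over independent $t_k\sim\mathcal N(0,1/V)$ yields

$$
E\Big[1_{\mathcal E}\exp\Big(\sum_k\frac{\zeta_k^2}{2(V+V_k)}\Big)\Big]\le\prod_k(1+V_k/V)^{1/2},
$$

which implies the claim. □

Let $\mathcal E_0$ be the event that $\sum_{i\in I}Y_i^2\le6D^2N$ for every set $I$ of at most $3N$ consecutive indices in $[1-p,n]$. By (2.2) and (F3), $P(\mathcal E_0^c)\le C/n$. For $v\in\mathbb R^{p\times\beta}$ put

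$$
Q_z(v)=\frac1N\sum_{i=1}^nK(u_i)\Big(\sum_{j,\nu}v_{j\nu}u_i^\nu Y_{i-j}\Big)^2 .
$$

Let $s_1=Nh^{1/4}$. Since $n^{\beta/(\beta+1)}\le Nh^{1/2}$, we have $s/s_1\le h^{1/4}$.

**Lemma A.3.** *With probability at least $1-C/n$,*

$$
Q_z(v)\ge cD^{-2}\big(|v|_2^2-|v|_1^2/s_1\big)\qquad\text{for all }v\text{ and all }z\in[0,1].
$$

*Proof.* We follow the treatment of partial random circulant matrices by Krahmer et al. [9]. Their Theorem 3.1 and entropy bound (2.1) give the following. Let $\mathcal A$ be a set of matrices with operator norms at most $d$ and Frobenius norms at most $d_F$. Let $\mathcal N(x)$ be its covering number at radius $x$ in operator norm, and suppose that $\int_0^d\sqrt{\log\mathcal N(x)}\,dx\le\gamma$. Then, for a standard normal vector $\zeta$ and $t>0$,

$$
\sup_{A\in\mathcal A}\big||A\zeta|_2^2-E|A\zeta|_2^2\big|\le C\{\gamma(\gamma+d_F)+dd_F\}+t \tag{A.13}
$$

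outside an event of probability at most $2\exp(-c\min\{t^2d^{-2}(\gamma+d_F)^{-2},\,td^{-2}\})$.

Fix $z$. The $u_i$ form a grid of mesh $1/N$ that covers at least one half of $[-1,1]$. By (2.2) and a Riemann sum approximation,

$$
cD^{-2}|v|_2^2\le EQ_z(v)\le CD^2|v|_2^2 . \tag{A.14}
$$

Write $(Y_{1-p},\dots,Y_n)^\top=\Gamma^{1/2}\zeta$, where $\|\Gamma\|\le D^2$. Then $Q_z(v)=|A_v\zeta|_2^2$ for a matrix $A_v$ that is linear in $v$. The norm of a convolution matrix is at most the supremum of its symbol, so

$$
\|A_v\|\le CDN^{-1/2}\|v\|_*,\qquad\text{where}\quad\|v\|_*=\max_\nu\sup_{|w|=1}\Big|\sum_jv_{j\nu}w^j\Big|\le|v|_1 .
$$

Let $\mathcal V=\{v:|v|_2\le1,\ |v|_1\le\sqrt{s_1}\}$. For $0<x\le\sqrt{s_1}$, the logarithm of its covering number at radius $x$ in $\|\cdot\|_*$ is at most

$$
C\min\big\{s_1x^{-2}\log^2n,\ \ n\log(1+2\sqrt{s_1}/x)\big\}.
$$

The second bound is the volume bound. The first is Maurey's argument. Each $v/\sqrt{s_1}$ is the mean of a random vector that is zero or a signed coordinate vector. By (F2), some average of $k$ such vectors is within $C\sqrt{(\log n)/k}$ of it, and there are at most $(2\beta p+1)^k$ such averages.

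We use the second bound for $x\le1/n$ and the first otherwise. With $\tau=h^{1/8}\log^2n$, we may then take

$$
\gamma=CD\tau,\qquad d=CD\tau/\log^2n,\qquad d_F=CD
$$

for $\mathcal A=\{A_v:v\in\mathcal V\}$. With $t=D^2\tau$, (A.13) gives $\sup_{\mathcal V}|Q_z-EQ_z|\le CD^2\tau$ outside an event of probability at most $2\exp(-c\log^4n)$.

Take a union bound over a grid of values of $z$ with mesh $n^{-6}$. On $\mathcal E_0$, Lipschitz continuity of $K$ gives $|Q_z(v)-Q_{z'}(v)|\le Cn^4|z-z'|$ for $v\in\mathcal V$. Since $D^4\tau\to0$, (A.14) now implies $Q_z(v)\ge cD^{-2}$ for all $z$ and all unit vectors in $\mathcal V$. This proves the claim when $|v|_1\le\sqrt{s_1}|v|_2$. For all other $v$, its right-hand side is negative. □

We now prove the theorem. Put $f_{j\nu}=h^\nu m_j^{(\nu)}/\nu!$, $\Delta=\tilde f-f$ and

$$
x^2=\sum_{j,\nu}\|\Delta_{j\nu}\|^2,\qquad S=\int_0^1Q_z(\Delta(z))\,dz .
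$$

*The stochastic term.* Let $\Xi_{j\nu}(z)=\sum_iK(u_i)u_i^\nu Y_{i-j}\epsilon_i$. For fixed $y\in[0,3h)$, there are at most $1/h$ points $y+3hk$ in $[0,1]$, and their kernel windows are disjoint. Apply Lemma A.2 to these windows, with $\mathcal E=\mathcal E_0$ and $V_k=V=CD^2N$. Jensen's inequality for the average over $y$ gives

$$
E\big[1_{\mathcal E_0}\exp\{\|\Xi_{j\nu}\|^2/(12hV)\}\big]\le e^{1/(2h)} .
$$

Hence $P(\mathcal E_0,\ \|\Xi_{j\nu}\|^2>12V)\le e^{-1/(2h)}$. For large $\Lambda$, a union bound shows that with probability at least $1-C/n$,

$$
N^{-1}\max_j\Big(\sum_\nu\|\Xi_{j\nu}\|^2\Big)^{1/2}\le\lambda/4 . \tag{A.15}
$$

*The bias term.* Let $e_{ij}(z)=m_j(i/n)-\sum_\nu f_{j\nu}(z)u_i^\nu$ and

$$
B^2=\frac1N\int_0^1\sum_iK(u_i)\Big(\sum_je_{ij}(z)Y_{i-j}\Big)^2dz .
$$

On the kernel window $|e_{ij}|\le Lh^\beta$, and $e_{ij}=0$ for inactive $j$. So (2.2) gives $EB^2\le CD^2s/N$. The variable $B^2$ is a nonnegative combination of squared standard normal variables. By Jensen's inequality, $X=NB^2/(D^2s)$ therefore satisfies $Ee^{cX}\le\sqrt2$.

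*The basic inequality.* Compare (2.3) at $\tilde f$ and at $f$. On the event (A.15), this gives

$$
S\le\lambda\Pi(\Delta)/2+2B\sqrt S+\lambda\{2\sqrt s\,x-\Pi(\Delta)\},
$$

and hence $S+\lambda\Pi(\Delta)\le4B^2+4\lambda\sqrt s\,x$. Minkowski's inequality gives $\int|\Delta(z)|_1^2dz\le\beta\Pi(\Delta)^2$. On the event of Lemma A.3, it follows that

$$
x^2\le CD^2S+\frac{\beta\Pi(\Delta)^2}{s_1}\le CD^2\big(B^2+\lambda\sqrt s\,x\big)+\frac{CB^4}{s_1\lambda^2}+\frac{Cs}{s_1}x^2 .
$$

The last term can be absorbed, because $s/s_1\to0$. Solving for $x$ gives $x^2\le CD^6(s/N)(1+X^2)$ on an event of probability at least $1-C/n$. Both assertions follow from $Ee^{cX}\le\sqrt2$. □

### A.4. Proof of Theorem 3.5

For small $c_2$, Theorem 3.2(ii) gives $D(\mathbf m)\le D=h^{-1/100}$ on the whole class. By Theorem 3.4, the pilot satisfies $\|\mu-\mathbf m\|^2\le h^{2\beta-1/10}$ with probability at least $1-C/n$. A function $f$ whose supremum and Lipschitz constant are bounded satisfies $\|f\|_\infty^3\le C\|f\|^2$. On this event, therefore,

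$$
\max_j\|\mu_j-m_j\|_\infty\le\delta:=Ch^{3\beta/5}. \tag{A.16}
$$

We first treat a nonrandom $\mu\in\mathcal M(p,s)$ that satisfies (A.16). The events used below do not depend on $\mu$, so the resulting bounds also apply to the pilot.

Write $Z_{ij}=Z_{ij}(\mathbf m)=\sum_{u<i}T_{u,i-j}\epsilon_u$. Since $T^{-1}$ is lower triangular, we have for $1\le j,l\le p$

$$
E[Z_{ij}Y_{i-l}]=\sum_{u<i}(T^{-1})_{i-l,u}T_{u,i-j}=1\{j=l\}. \tag{A.17}
$$

Put $F_{ij}(\mu)=Z_{ij}(\mu)\epsilon_i(\mu)$. The variable $Z_{ij}(\mu)$ is independent of $\epsilon_i$, and

$$
\epsilon_i(\mu)-\epsilon_i=\sum_l(m_l-\mu_l)(i/n)Y_{i-l}.
$$

This difference has standard deviation at most $Cs\delta D$. The difference $Z_{ij}(\mu)-Z_{ij}$ has standard deviation at most $Cs^2\delta D$. Thus (A.17) gives

$$
EF_{ij}(\mu)=(m_j-\mu_j)(i/n)+O(s^3\delta^2D^2).
$$

Since $EF_{ij}(\mathbf m)=0$, the values smoothed in the second step of the estimator are

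$$
\mu_j(i/n)+F_{ij}(\mu)=m_j(i/n)+Z_{ij}\epsilon_i+\rho_{ij}+O(s^3\delta^2D^2), \tag{A.18}
$$

where $\rho_{ij}$ is the centered version of $F_{ij}(\mu)-F_{ij}(\mathbf m)$.

Let $I_k=\{i:(k-1)/M<i/n\le k/M\}$, and put $x_i=Mi/n-k+1$ for $i\in I_k$. The Gram matrix $(N^{-1}\sum_{i\in I_k}x_i^{\nu+\nu'})_{\nu,\nu'<\beta}$ has a bounded inverse. So the polynomial fitted to values $y_i$ is bounded on the $k$-th interval by

$$
CN^{-1}\max_{\nu<\beta}\Big|\sum_{i\in I_k}x_i^\nu y_i\Big| . \tag{A.19}
$$

We apply this to each term of (A.18). The fit reproduces polynomials of degree less than $\beta$, so the first term yields $m_j+O(h^\beta)$. The last term yields $o(h^\beta)$, because $\delta^2D^2\le Ch^{6\beta/5-1/50}$ and $s\le\log^\beta n$.

*The term $\rho_{ij}$.* By (2.4), it is a sum of at most $2(s+1)^3$ terms of the form

$$
d(i)\big(Y_{i-a}Y_{i-a'}-E[Y_{i-a}Y_{i-a'}]\big),\qquad0\le a,a'\le2p .
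$$

Here $a$ and $a'$ do not depend on $i$, and $d(i)$ is a difference of two products of three coefficient functions. Hence $|d(i)|\le C\delta$ and $|d(i+1)-d(i)|\le C/n$.

By (2.2), (F3) and a union bound, with probability at least $1-C/n$,

$$
\max_{0\le a,a'\le2p}\ \max_{t\le n}\Big|\sum_{i=1}^t\big(Y_{i-a}Y_{i-a'}-E[Y_{i-a}Y_{i-a'}]\big)\Big|\le CD^2\sqrt n\log n .
$$

The supremum and the total variation of $x_i^\nu d(i)$ on $I_k$ are at most $C(\delta+h)$. By summation by parts in (A.19), the fit to $\rho_{ij}$ is bounded by

$$
Cs^3(\delta+h)D^2N^{-1}\sqrt n\log n\le Cs^3h^{\beta+1/10-1/50}\log n=o(h^\beta).
$$

*The term $Z_{ij}\epsilon_i$.* We have $EZ_{ij}^2=\sum_{l<j}\theta_l((i-j+l)/n)^2\in[1,Cs]$. Summing over $i$ and using (A.1) gives a bound that is free of $s$:

$$
\sum_{i=1}^nEZ_{ij}^2\le\sum_{u=1-p}^n\sum_{l=0}^p\theta_l(u/n)^2\le2n/\kappa^2 .
$$

Put $V_k=2\sum_{i\in I_k}EZ_{ij}^2$. Then $cN\le V_k\le CsN$ and $\sum_kV_k\le Cn$.

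The matrix that maps $\epsilon$ to $(Z_{ij})_i$ has bounded entries on at most $s+1$ diagonals, so its norm is at most $Cs$. By (F3),

$$
P\Big(\sum_{i\in I_k}Z_{ij}^2>V_k\Big)\le2\exp(-cN/s^2).
$$

Lemma A.2, Markov's inequality and a union bound now show that, with probability at least $1-C/n$,

$$
\max_{j,\nu}\sum_{k=1}^M\Big(\sum_{i\in I_k}x_i^\nu Z_{ij}\epsilon_i\Big)^2\le Cn+CsN\log n\le Cn .
$$

By (A.19), the fit to $Z_{ij}\epsilon_i$ has squared norm at most $Cn/(MN^2)\le C/N$.

Altogether, $e_n=\max_j\|\bar m_j-m_j\|\le CN^{-1/2}$. If an active index $j$ is discarded in the third step, then some inactive index $j'$ is kept. In that case $\|m_j\|\le e_n+\|\bar m_{j'}\|\le2e_n$. Hence $\max_j\|\hat m_j-m_j\|\le2e_n$. The second assertion follows because $\hat{\mathbf m}-\mathbf m$ has at most $2s$ nonzero components. □

### A.5. Proof of Theorem 3.1

By (A.1), the class lies in the ball $\|\mathbf m\|\le1/\kappa$. This gives the upper bound in (ii).

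For large $C_0$, the condition $s\ge C_0s_*$ implies $ps^{1/\beta}\ge C_1n$ and $z_n\le1/2$. Take $\psi_0=0$ and $\psi_1(z)=a\phi(2z-1)$, with a small constant $a>0$. Given an estimator of $m_1$, apply Theorem 3.3 to the test that selects the nearer of $\psi_0$ and $\psi_1$. This gives $R_n(p,s)\ge(1-4/n)\|\psi_1\|^2/8$ and proves (ii).

For small $c_0$, the condition $s\le c_0s_*$ implies $ps^{1/\beta}\le c_1n$ or $s\le c_2\log^\beta n$. In both cases

$$
s^{1+1/\beta}\le c_1n. \tag{A.20}
$$

In the first case we use Theorems 3.2(i) and 3.4, and in the second case Theorem 3.5. Projecting the estimator onto the ball of radius $1/\kappa$ replaces a loss $y$ by at most $4\kappa^{-2}\min\{1,y\}$. This gives the upper bound in (i).

For the lower bound we use Assouad's method (see Tsybakov [16]) on a large subset of the hypercube. For $\omega\in\{-1,1\}^{s\times M}$ put

$$
m_j^\omega(z)=aM^{-\beta}\sum_{k=1}^M\omega_{jk}\phi(Mz-k+1),\qquad j\le s,
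$$

and $m_j^\omega=0$ for $j>s$. Condition (B2) holds for small $a>0$.

By (F2), there is a set $\Omega$ containing at least three quarters of all $\omega$ on which

$$
\max_k\sup_{|w|\le1}\Big|\sum_{j\le s}\omega_{jk}w^j\Big|\le C\sqrt{s\log n}.
$$

For $\omega\in\Omega$ and $|w|\le1$ we have $|\Theta_z(w)-1|\le C\sqrt{(s\log n)/N}$, which tends to zero by (A.20). So (B3) holds. Theorem 3.2(i), applied with $s$ in place of $p$, gives $D(\mathbf m^\omega)\le C$.

Suppose that $\omega,\omega'\in\Omega$ differ only in coordinate $(j,k)$. The two processes have the same law up to time zero. Their Kullback–Leibler divergence is

$$
\frac12\sum_{i=1}^n\big(m_j^\omega-m_j^{\omega'}\big)^2(i/n)\,E_\omega Y_{i-j}^2\le Ca^2nM^{-2\beta-1}\le Ca^2 .
$$

For small $a$, their total variation distance is at most $1/2$. The two risks for estimating $m_j$ on the $k$-th interval then sum to at least $cM^{-2\beta-1}$.

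For each $(j,k)$, at least half of the pairs that differ only in this coordinate have both members in $\Omega$. Summing over these pairs and over all $(j,k)$ shows that the average risk on $\Omega$ is at least $csM^{-2\beta}\ge cs/N$. □
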